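# When a nearest-neighbor network is a depth-based network: the critical dimension for two Gaussian classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-based network models assume that pairs of nodes interact independently once the class labels and the data depths of the nodes are given. We determine when this assumption holds for a network that is generated by the geometry of the attributes. Each of $n$ nodes has $p$ attributes, drawn from one of two Gaussian classes with a common covariance and with means at Mahalanobis distance $O(p^{1/4})$. Each node follows its $k\ge2$ nearest neighbors in the Mahalanobis metric. We compare this network with the one in which all pairwise distances are drawn independently, given the labels and population depths. If $p$ grows polynomially in $n$ and $k=n^{1-\gamma+o(1)}$ with $0<\gamma\le1$, the critical dimension is $n^{1/2}k^{5/2}$, up to factors $n^{o(1)}$. Above it, the total variation distance between the two models tends to zero, even if the exact lengths of the links are observed. Below it, the distance tends to one if the lengths are observed, and also without the lengths when $k=n^{o(1)}$. The main tool is an entropy inequality for censored inner products, proved by eliminating nodes and revealing randomly chosen pairs in their place.

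*AMS subject classifications:* 62H30, 62B15, 05C80

*Keywords:* Classification, Complex network, Data depth, Hubness, Nearest neighbors

## 1. Introduction

Classification of relational data needs a model for the way links depend on the nodes. Network-based logistic regression [19] lets them depend on the class labels. Zhang, Tian, Guan and Gel [20] argued that the geometry of the node attributes should enter as well, and that data depth [9,21] is a suitable summary of it. In their depth-based network classification (DNC) model, a node affects its links only through its label and its depths in the two classes. Given these quantities, different pairs of nodes are independent. Both the likelihood and the prediction rule of DNC rest on this assumption.

The assumption is strong, since it replaces $p$ attributes by two numbers. It seems least plausible when links are created by geometry alone, as in the nearest-neighbor networks used in graph-based classification. Two neighbors of one node tend to be close to each other, and in fixed dimension the point cloud can be reconstructed from such a network [18]. In high dimension, on the other hand, a few nodes become neighbors of very many others [13]. These hubs are known to be the central points of the cloud [16], that is, the deep ones. This raises a precise question. From which dimension on is depth all the geometry that a nearest-neighbor network retains?

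The closest earlier results concern the loss of geometry in random graphs and matrices. A full Wishart matrix becomes indistinguishable from a matrix with independent entries when $p\gg n^3$ [4,8]. Brennan, Bresler and Huang [2] treated subsets of the entries that are fixed in advance. For points on a sphere, joined when their inner product exceeds one common threshold, a series of papers [3–7,10] has located the transition at the cube of the mean degree, up to logarithms. The result of [6] covers all polynomial degrees. These theorems do not apply to a nearest-neighbor network. Its links are selected by ranking the data, its in-degrees range over many powers of $n$, and it often carries the exact distances as weights.

Our goal is to answer the question for two Gaussian classes with a common covariance, under the growth conditions of Section 2.4. For the network with link lengths, the critical dimension is $n^{1/2}k^{5/2}$ up to factors $n^{o(1)}$. For bounded $k\ge2$ it is $n^{1/2}$, with or without the lengths. This is far below the value $n^3$ for the full distance matrix. It exceeds the value $k^3$ for a spherical graph of the same mean degree by the factor $(n/k)^{1/2}$, which is due to the hubs.

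The proof starts, as in [2,3,5,10,11], by decomposing a relative entropy node by node. The contribution of a node is governed by the posterior means of the inner products among the other nodes. Estimating such posterior quantities is the main task in [5,11]. We avoid it. We show that the same posterior means give a lower bound for the relative entropy gained when a few random inner products are revealed, and we let the two terms cancel. The added pairs resemble the fill-in of sparse Gaussian elimination [17]. Revealing random variables in order to control correlations is also the idea behind pinning lemmas [12,15].

Section 2 defines the two networks and states the results. Section 3 explains where the critical dimension comes from, and Section 4 discusses the limits of the results. All proofs are in the Appendix.

## 2. Depth-based nearest-neighbor networks

### 2.1. Background on data depth

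Let $F=N(\mu_1,\Sigma)$ and $G=N(\mu_0,\Sigma)$ be distinct nonsingular distributions on $\mathbb R^p$. Write $\|v\|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2}$ and $\Delta=\|\mu_1-\mu_0\|_\Sigma$. With $s=\|v-\mu_1\|_\Sigma$, the Mahalanobis, projection and Tukey depths of $v$ in $F$ are
$$(1+s^2)^{-1},\qquad \{1+s/\Phi^{-1}(3/4)\}^{-1},\qquad \Phi(-s),$$
where $\Phi$ is the standard normal distribution function. Each is strictly decreasing in $s$. Our results therefore do not depend on which of them is taken as the depth $D(\cdot,\cdot)$.

Put $d=p-1$. After an affine change of coordinates, $\Sigma=I$ and the means are $\pm(\Delta/2)e_1$. Write an observation as $X=(V,RU)$, with $V\in\mathbb R$, $R\ge0$ and $U$ in the unit sphere $\mathbb S^{d-1}$. Its squared distances to the means are $(V\mp\Delta/2)^2+R^2$. Hence the two depths of $X$ carry the same information as $(V,R)$. In either class, $R^2\sim\chi^2_d$, and $U$ is uniform and independent of $(V,R)$.

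### 2.2. The model framework

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with $X_i\sim F$ if $Y_i=1$ and $X_i\sim G$ if $Y_i=0$. Let $D_i=(D(X_i,F),D(X_i,G))$, and let $\mathcal D=(Y_i,D_i)_{i\le n}$. The squared distances $S_{ij}=\|X_i-X_j\|_\Sigma^2$ satisfy
$$S_{ij}=(V_i-V_j)^2+R_i^2+R_j^2-2R_iR_jx_{ij}/\sqrt d,\qquad x_{ij}=\sqrt d\,\langle U_i,U_j\rangle. \tag{1}$$
Each $x_{ij}$ has mean zero, variance one and density
$$f(x)=c_d(1-x^2/d)_+^{(d-3)/2},\qquad c_d=(2\pi)^{-1/2}+O(1/d).$$

Set $a_{ji}=1$ if $S_{ji}$ is among the $k$ smallest of the numbers $S_{jl}$, $l\ne j$, and $a_{ji}=0$ otherwise. Then $A_n=(a_{ji})$ is the directed nearest-neighbor network. The weighted network $W_n=(a_{ji},a_{ji}S_{ji})$ also records the lengths of the links. We denote this geometric model by $P$.

In the *depth-based model* $Q$, the labels and depths have the same law as under $P$. Given $\mathcal D$, the $S_{ij}$, $i<j$, are drawn independently, each from its conditional law under $P$. The networks $A_n$ and $W_n$ are then formed as before. Equivalently, the $x_{ij}$ in (1) are replaced by independent variables with density $f$. Thus $Q$ imposes the independence assumption of DNC on the distances. It does not impose a logistic form on the link probabilities.

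### 2.3. Prediction in the depth-based model

Consider a new node $n+1$. Given all labels and depths, let $h_i$ and $\bar H_i$ be the density and the survival function of $S_{(n+1)i}$. They depend only on $D_i$ and $D_{n+1}$. Under $Q$, the density for the new node to follow a set $N$ of $k$ nodes, at squared distances $(s_i)_{i\in N}$, is
$$\prod_{i\in N}h_i(s_i)\prod_{i\notin N}\bar H_i\Big(\max_{l\in N}s_l\Big). \tag{2}$$
These links are conditionally independent of the network among the $n$ training nodes. This is the counterpart of the factorization behind the prediction rule in [20].

### 2.4. Theoretical properties

**Assumption C1** (*Class separation*). There is a constant $M$ such that $0<\Delta\le Mp^{1/4}$.

**Assumption C2** (*Sparsity and dimension*). We have $k\ge2$, $k=n^{1-\gamma+o(1)}$ and $p=n^{\alpha+o(1)}$, for constants $0<\gamma\le1$ and $\alpha>0$.

The $S_{ij}$ fluctuate on the scale $p^{1/2}$, so Assumption C1 allows class effects of the same order as the noise. In Assumption C2, the network density is $n^{-\gamma+o(1)}$, and bounded $k$ corresponds to $\gamma=1$. Write $\mathrm{TV}(Z)$ for the total variation distance between the laws of $Z$ under $P$ and $Q$.

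**Theorem 1.** *Suppose that Assumptions C1 and C2 hold, and let $\alpha_*=3-5\gamma/2$, so that $n^{1/2}k^{5/2}=n^{\alpha_*+o(1)}$.*

*(i) If $\alpha>\alpha_*$, then $\mathrm{TV}(\mathcal D,W_n)\to0$, and hence $\mathrm{TV}(\mathcal D,A_n)\to0$.*

*(ii) If $\alpha<\alpha_*$, then $\mathrm{TV}(\mathcal D,W_n)\to1$.*

*(iii) If $\gamma=1$ and $\alpha<\alpha_*=1/2$, then $\mathrm{TV}(\mathcal D,A_n)\to1$.*

**Corollary 1.** *Suppose that Assumptions C1 and C2 hold with $\alpha>\alpha_*$.*

*(a) Consider classifiers that use $W_n$ or $A_n$, together with any subset of the labels and depths. For a loss with values in $[0,1]$, their risks under $P$ and $Q$ differ by $o(1)$, uniformly over all such classifiers. In particular, the optimal risks differ by $o(1)$.*

*(b) Up to an error $o(1)$ in total variation, the outgoing links of a new node are conditionally independent of the training network under $P$, given all labels and depths, and have the density (2).*

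Part (i) of Theorem 1 follows from a finite sample inequality. Fix thresholds $t_{ij}\in[-\infty,\infty]$ for $i<j$. Let $O_{ij}=\max(x_{ij},t_{ij})$, so that $x_{ij}$ is observed exactly if it exceeds $t_{ij}$ and is censored otherwise. Put $q_{ij}=P(x_{ij}>t_{ij})$ and $\Lambda=100\ln(nd)$.

**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. Let $n\ge2$ and $d\ge3$. Suppose that nonnegative numbers $w_{ij}$ satisfy*
$$w_{ij}\ge q_{ij}+\frac{C_1\Lambda^2}{d}\sum_{l>j}w_{il}w_{jl}\qquad(i<j), \tag{3}$$
*and put $K_l=1+\sum_{i<l}w_{il}$. Then*
$$\mathrm{TV}\{(O_{ij})_{i<j}\}^2\le\frac{C_2\Lambda^3}{d}\sum_{i<j<l}w_{ij}w_{il}w_{jl}+\frac{C_2\Lambda^4}{d^2}\sum_{l=1}^nK_l^4. \tag{4}$$

Theorem 2 allows $d<n$, and it allows nodes with many more than $d$ uncensored entries. The numbering of the nodes is free, and $K_l$ involves only the nodes that precede $l$. In the application, the most central nodes come first.

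## 3. The role of the deep nodes

This section is an informal guide to the exponent $\alpha_*$. Let $\tau=(2\ln n)^{1/2}$, and measure the centrality of node $i$ by
$$z_i=\frac{d-R_i^2}{\tau\sqrt{2d}},$$
which is a function of $D_i$. Three layers of nodes matter. Table 1 lists them, with factors $n^{o(1)}$ omitted.

**Table 1.** The layers that determine the critical dimension.

| Layer | Value of $z_i$ | Number of nodes | Chance of being followed by a given node |
|---|---|---|---|
| Shallow nodes $\mathcal J$ | at most $0$ | $n$ | at most $n^{-3\gamma/2}$ |
| Typical neighbors $\mathcal B$ | $(\gamma/3)^{1/2}$ | $n^{1-\gamma/3}$ | $n^{-2\gamma/3}$ |
| Hubs $\mathcal A$ | $(3\gamma/4)^{1/2}$ | $n^{1-3\gamma/4}$ | $n^{-3\gamma/8}$ |

Consider triangles in which a shallow node follows a typical neighbor and a hub, and the typical neighbor follows the same hub. There are about $n^{3-5\gamma/2}$ of them. Geometry raises the probability of each by a relative amount of about $p^{-1/2}$. This is visible when the number of triangles exceeds $p$.

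When $\gamma=1$, a second effect appears at the same dimension. There are about $n^{1/2}$ pairs of hubs, and each pair has about $n^{1/4}$ common followers. The angles between the hubs make these counts overdispersed. The overdispersion can be detected from the unweighted network when $p\ll n^{1/2}$.

## 4. Discussion

For two Gaussian classes under Assumptions C1 and C2, the independence assumption behind depth-based network classification can be derived from a purely geometric mechanism. It holds once the number of attributes exceeds $n^{1/2}k^{5/2}$ by a power of $n$. In that range, any procedure applied to the nearest-neighbor network behaves as if the network had been produced from the depths and independent noise.

Several cases are not settled here. For unweighted networks with $\gamma<1$ we have proved part (i) of Theorem 1, but no converse. The case $\alpha=\alpha_*$ is not covered, and the proof of part (iii) needs $k\ge2$. We use population depths and a metric matched to the common covariance. Empirical depths, unequal covariances and discrete attributes would each need further ideas, because the part of the attributes that the depths leave undetermined would no longer be uniform on a sphere.

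## Appendix

Throughout, $C$ and $c$ denote positive absolute constants, and $\varepsilon=e^{-\Lambda/4}=(nd)^{-25}$. Lemmas 1–3 assume that $d\ge\Lambda^8$.

A variable $x$ with density $f$ satisfies $P(|x|>s)\le2e^{-s^2/2}$. Put $q(t)=P(x>t)$ and $m(t)=\mathrm E(x;x>t)$. Then
$$0\le m(t)\le\sqrt\Lambda\,q(t)+C\varepsilon,\qquad m(t)\ge q(t)\ \text{ for }t\ge1.$$
We often use Chernoff's bound in the following form: a sum of independent $[0,1]$-valued variables with mean at most $a/10$ is at least $a$ with probability at most $e^{-a}$. This bound, the Efron–Stein inequality, Pinsker's inequality and the variational formula for relative entropy can be found in [1].

Let $u,U,U'$ be independent and uniform on $\mathbb S^{d-1}$, and let $r=\langle U,U'\rangle$. Given $U$ and $U'$, the pair $(x,y)=\sqrt d(\langle U,u\rangle,\langle U',u\rangle)$ has density
$$f_r(x,y)=\frac{d-2}{2\pi d\sqrt{1-r^2}}\Big\{1-\frac{x^2+y^2-2rxy}{d(1-r^2)}\Big\}_+^{(d-4)/2}.$$
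Unconditionally, $x$ and $y$ are independent, and $\mathrm E(r\mid x,y)=xy/d$. By continuity, for all $x,y$,
$$\mathrm Ef_r(x,y)=f(x)f(y),\qquad \mathrm E\{rf_r(x,y)\}=xyf(x)f(y)/d. \tag{5}$$
Define
$$\Gamma_r(t,t')=\int_{x>t}\int_{y>t'}f_r(x,y)\,dy\,dx-q(t)q(t'),\qquad \varphi_r(t)=\int_{x>t,\ |x|<\sqrt d}\frac{f_r(x,x)}{f(x)}\,dx.$$

**Lemma 1.** *For $|r|\le1/\Lambda$ and all $t,t'$,*
$$\Gamma_r(t,t')=r\,m(t)m(t')+O\{\Lambda^2q(t)q(t')(r^2+1/d)+\varepsilon\}, \tag{6}$$
$$\varphi_r(t)=q(t)+r\,\mathrm E(x^2;x>t)+O\{\Lambda^2q(t)(r^2+1/d)+\varepsilon\}. \tag{7}$$
*For all $|r|<1$, we have $\varphi_r(t)\le2\sqrt d\,(1-r^2)^{-1/2}$.*

**Proof.** For $|x|,|y|\le\sqrt\Lambda$, Taylor expansion shows that the logarithm of $f_r(x,y)/\{f(x)f(y)\}$ is $rxy+O(\Lambda r^2+\Lambda^2/d)$. The ratio itself is therefore $1+rxy+O\{\Lambda^2(r^2+1/d)\}$. Integration gives (6) and (7), once the region outside this square is shown to contribute $O(\varepsilon)$.

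For (6) this follows from the tail bound for $f$. For (7), note that $2/(1+r)\ge7/4$ and $(1-7s/4)_+\le(1-s)^{7/4}$ for $0\le s\le1$. Hence $f_r(x,x)/f(x)\le Ce^{-x^2/4}$.

Finally, for every $|r|<1$,
$$f_r(x,x)/f(x)\le(2\pi c_d)^{-1}(1-r^2)^{-1/2}(1-x^2/d)^{-1/2}.$$
Integrating proves the last claim. □

Call a threshold $t$ *admissible* if $q(t)\le1/2$ or $t=-\infty$. For such a threshold, put $s=\mathrm E\{x\mid\max(x,t)\}$ and $\lambda=\mathrm Es^2=\mathrm E(xs)$. Then
$$\lambda=\mathrm E(x^2;x>t)+\frac{m(t)^2}{1-q(t)}\le\min\{1,\ C\Lambda q(t)+C\varepsilon\}, \tag{8}$$
where the fraction is read as zero if $t=-\infty$.

The next lemma describes the observations at a single node. Let $u=(u_i)$ consist of fewer than $n$ independent uniform vectors, and let $U$ be one more. For admissible thresholds $t_i$, the *row* consists of the values $\max(x_i,t_i)$, where $x_i=\sqrt d\langle U,u_i\rangle$. Its unconditional law $Q_0$ is a product measure. Let $s_i$ and $\lambda_i$ correspond to $t_i$.

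**Lemma 2.** *Suppose that $K=1+\sum_iq(t_i)\le\sqrt d/\Lambda$. Let $E$ be a measurable set of rows, each with at most $2\sqrt d$ uncensored entries, such that $Q_0(E^c)\le\varepsilon$. The conditional law of the row given $u$, restricted to $E$, almost surely has a density $\ell_u$ with respect to $Q_0$. Moreover,*
$$\mathrm E\|\ell_u-h_u\|^2_{L^2(Q_0)}\le C\Lambda^4K^4/d^2,\qquad h_u=1+\sum_{i<j}\langle u_i,u_j\rangle s_is_j.$$

**Proof.** Step 1. Fix a set $I$ of uncensored indices with $|I|\le2\sqrt d$. The vectors $u_i$, $i\in I$, are almost surely linearly independent. On this pattern the values $(x_i)_{i\in I}$ therefore have a Lebesgue density $g_u$, which shows that $\ell_u$ exists.

Almost everywhere, $g_u$ is the limit of its averages over shrinking cubes. Write the square of such an average using two independent copies $U,U'$, and integrate over the independent $u_i$. Fatou's lemma and dominated convergence give, for almost every $(x_i)_{i\in I}$,
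$$\mathrm Eg_u^2\le\mathrm E\Big[\prod_{i\in I}f_r(x_i,x_i)\prod_{i\notin I}P(x\le t_i,y\le t_i\mid r)\Big].$$
Dominated convergence applies because $f_r$ is continuous and at most $(1-r^2)^{-1/2}$, and $(1-r^2)^{-|I|/2}$ is integrable.

Put $\chi_r(t)=P(x\le t,y\le t\mid r)/\{1-q(t)\}\le1$, with $\chi_r(-\infty)=0$. Dividing by the density of $Q_0$, integrating, and summing over $I$, we get
$$\mathrm E\|\ell_u\|^2\le\mathrm E\sum_{|I|\le2\sqrt d}\ \prod_{i\in I}\varphi_r(t_i)\prod_{i\notin I}\chi_r(t_i). \tag{9}$$
By Lemma 1, the sum is at most $(2n\sqrt d)^{2\sqrt d}(1-r^2)^{-\sqrt d}$. The density of $r$ is at most $\sqrt d(1-r^2)^{(d-3)/2}$. Hence the range $|r|>1/\Lambda$ contributes at most $\exp\{\Lambda\sqrt d-d/(4\Lambda^2)\}\le\varepsilon$ to (9).

Step 2. For $|r|\le1/\Lambda$, drop the restriction on $I$. The sum becomes $\prod_i\{1+\lambda_ir+\eta_i(r)\}$, where
$$\eta_i(r)=\varphi_r(t_i)+\chi_r(t_i)-1-\lambda_ir.$$
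By (5) and $\mathrm Er^2=1/d$, we have $\mathrm E\eta_i=\mathrm E(r\eta_i)=0$. By the estimate at the end of Step 1, these expectations are $O(\varepsilon)$ when restricted to $|r|\le1/\Lambda$.

For $t>-\infty$ we have $\chi_r(t)=1-q(t)+\Gamma_r(t,t)/\{1-q(t)\}$. Thus (6)–(8) give, on this range,
$$B_1:=\sum_i|\eta_i|\le C\Lambda^2K(r^2+1/d),\qquad B_2:=B_1+|r|\sum_i\lambda_i\le C\Lambda K(|r|+d^{-1/2}).$$
The product equals
$$1+\sum_i(\lambda_ir+\eta_i)+r^2\sum_{i<j}\lambda_i\lambda_j+\sum_{i\ne j}\lambda_ir\eta_j+r^3\sum_{i<j<l}\lambda_i\lambda_j\lambda_l+O(B_1^2+B_1B_2^2+B_2^4e^{B_2}).$$
The odd powers of $r$ integrate to zero. Also, $\sqrt d\,r$ is sub-Gaussian and $\Lambda K\le\sqrt d$. With $\kappa=d^{-1}\sum_{i<j}\lambda_i\lambda_j$, it follows that
$$\mathrm E\|\ell_u\|^2\le1+\kappa+C\Lambda^4K^4/d^2.$$

Step 3. Under $Q_0$, the products $s_is_j$ are centered and orthogonal, so $\mathrm E\|h_u\|^2=1+\kappa$. Under the joint law of $u$ and the row, $\mathrm E(\langle u_i,u_j\rangle\mid x_i,x_j)=x_ix_j/d$, so $\mathrm Eh_u=1+\kappa$ as well. Since $|h_u|\le n^2d$, we obtain $\mathrm E\langle\ell_u,h_u\rangle\ge1+\kappa-n^2d\varepsilon$. Expanding $\|\ell_u-h_u\|^2$ finishes the proof. □

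**Proof of Theorem 2.** We proceed in four steps.

Step 1 (*Reductions*). We may assume that the right side of (4) is less than one. Then $d^2\ge C_2n$ and $K_l\le\sqrt d/(C_2^{1/4}\Lambda)$. If $C_2$ is large enough in terms of $C_1$, it follows that
$$d\ge\Lambda^8,\qquad K_l\le\sqrt d/(20\Lambda),\qquad C_1\Lambda^2K_l^2/d\le1.$$
Replace $t_{ij}$ by $-\infty$ whenever $q_{ij}>1/2$. This can only increase the total variation distance. It makes all thresholds admissible and at most doubles each $q_{ij}$.

Let $E_l$ be the event that $x_{il}>t_{il}$ for at most $\sqrt d$ indices $i<l$, and let $\mathcal E_l=E_1\cap\dots\cap E_l$. The entries of one row are independent under both models, so $P(E_l^c)=Q(E_l^c)\le\varepsilon$.

A *mask* $\mathcal M$ is a set of pairs whose values $x_e$ are revealed, that is, whose thresholds are lowered to $-\infty$. The events $E_l$ are kept as defined above. Let $q_e(\mathcal M)$, $s_e$ and $\lambda_e$ refer to the lowered thresholds, and put $K_l(\mathcal M)=1+\sum_{i<l}q_{il}(\mathcal M)$. Call $\mathcal M$ *thin* if $K_l(\mathcal M)\le\sqrt d/\Lambda$ for all $l$.

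Let $\mathcal F_l$ be generated by the observations among the first $l$ nodes, including those revealed by $\mathcal M$. If $\mathcal M$ is thin, Lemma 2 applies to every row. The restriction of $P$ to $\mathcal E_l$ then has a density $L_l$ with respect to $Q$ on $\mathcal F_l$, and
$$L_l=L_{l-1}\bar\ell,\qquad \bar\ell=\mathrm E_P(\ell_u\mid\mathcal F_{l-1}),\qquad u=(U_1,\dots,U_{l-1}).$$
The conditional expectation is over $u$, with the value of row $l$ held fixed. Define
$$H_l(\mathcal M)=\mathrm E_P(\ln L_l;\mathcal E_l).$$
For any mask and any pair $e$ among the first $l-1$ nodes, also define
$$\hat x_e=\mathrm E_P(x_e\mid\mathcal F_{l-1}),\qquad \rho_e=\mathrm E_P\{(\hat x_e-s_e)^2;\mathcal E_{l-1}\}\le4.$$
We will use no other bound on $\rho_e$.

Step 2 (*Removing a node*). We claim that, for thin $\mathcal M$,
$$H_l(\mathcal M)\le H_{l-1}(\mathcal M)+\frac4d\sum_{i<j<l}\lambda_{il}\lambda_{jl}(\rho_{ij}+\lambda_{ij})+\frac{C\Lambda^4K_l(\mathcal M)^4}{d^2}. \tag{10}$$
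Let $\beta=P(\mathcal E_{l-1}\setminus E_l)\le\varepsilon$. Since $\mathrm E_P(1/L_{l-1};\mathcal E_{l-1})\le1$, Jensen's inequality gives
$$\mathrm E_P(\ln L_{l-1};\mathcal E_l)\le H_{l-1}(\mathcal M)+\beta\ln(1/\beta)\le H_{l-1}(\mathcal M)+\sqrt\varepsilon.$$
Next, $a\ln a\le(a-1)^2+(a-1)$ for $a\ge0$, and $\int\bar\ell\,dQ_0\le1$. With $\bar h=\mathrm E_P(h_u\mid\mathcal F_{l-1})$, this yields
$$\int\bar\ell\ln\bar\ell\,dQ_0\le\|\bar\ell-1\|^2\le2\|\bar\ell-\bar h\|^2+\frac2d\sum_{i<j<l}\lambda_{il}\lambda_{jl}\hat x_{ij}^2.$$
Take expectations over $\mathcal E_{l-1}$. The first term is bounded by Jensen's inequality and Lemma 2. For the second, use $\hat x_e^2\le2(\hat x_e-s_e)^2+2s_e^2$ and $\mathrm E_Ps_e^2=\lambda_e$. This proves (10). Since $H_1=0$ and $H_l\ge-1/e$, it also shows that all $H_l(\mathcal M)$ are finite.

Step 3 (*Revealing pairs*). Let $\mathcal N$ be a set of pairs among the first $l-1$ nodes such that $\mathcal M\cup\mathcal N$ is thin. We claim that, for an absolute constant $c_0>0$,
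$$H_{l-1}(\mathcal M\cup\mathcal N)\ge H_{l-1}(\mathcal M)+c_0\sum_{e\in\mathcal N}\rho_e. \tag{11}$$
Here $\rho_e$ and $\mathcal F_{l-1}$ refer to $\mathcal M$. By the chain rule, the difference of the two entropies is the $P$-expectation, over $\mathcal E_{l-1}$, of the relative entropy between the conditional laws of $(x_e)_{e\in\mathcal N}$ given $\mathcal F_{l-1}$ under $P$ and $Q$.

Under $Q$, these variables are conditionally independent with means $s_e$. Each is either constant or has density $f$ conditioned on an event of probability at least $1/2$. They are therefore sub-Gaussian about their means, with an absolute variance factor $v$. By the variational formula, the relative entropy is at least
$$\sup_{(\theta_e)}\sum_{e\in\mathcal N}\{\theta_e(\hat x_e-s_e)-v\theta_e^2/2\}=\frac1{2v}\sum_{e\in\mathcal N}(\hat x_e-s_e)^2.$$
This proves (11).

Step 4 (*Cancellation*). Independently for all $i<j<l$, put the pair $ij$ into a set $\mathcal N_l$ with probability $C_1\Lambda^2w_{il}w_{jl}/d$. Let $\mathcal M_l=\bigcup_{l'>l}\mathcal N_{l'}$, so that $\mathcal M_n=\emptyset$. By (3), $\mathrm Eq_e(\mathcal M_l)\le2w_e$. By Chernoff's bound, all these masks are thin with probability at least $1-n\varepsilon$. In that case (10) and (11) give
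$$H_l(\mathcal M_l)\le H_{l-1}(\mathcal M_{l-1})+\Omega_l,$$
where, with all quantities computed for $\mathcal M_l$,
$$\Omega_l=\sum_{i<j<l}\Big\{\Big(\frac4d\lambda_{il}\lambda_{jl}-c_0\mathbf 1_{ij\in\mathcal N_l}\Big)\rho_{ij}+\frac4d\lambda_{il}\lambda_{jl}\lambda_{ij}\Big\}+\frac{C\Lambda^4K_l(\mathcal M_l)^4}{d^2}.$$

The four objects $\lambda_{il}$, $\lambda_{jl}$, $\mathbf 1_{ij\in\mathcal N_l}$ and $(\rho_{ij},\lambda_{ij})$ depend on disjoint sets of the random choices, so they are independent. By (8), $\mathrm E\lambda_e\le\min(1,C\Lambda w_e+C\varepsilon)$, with $C$ not depending on $C_1$. If $C_1$ is large enough, the coefficient of $\rho_{ij}$ therefore has expectation at most $C\varepsilon$. Moreover, $K_l(\mathcal M_l)$ is a sum of independent $[0,1]$-valued variables with mean at most $2K_l$, so its fourth moment is at most $CK_l^4$. Thus
$$\mathrm E\sum_l\Omega_l\le\frac{C\Lambda^3}{d}\sum_{i<j<l}w_{ij}w_{il}w_{jl}+\frac{C\Lambda^4}{d^2}\sum_lK_l^4. \tag{12}$$

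When the masks are thin, $H_n(\emptyset)\le\sum_l\Omega_l$. In all cases $\sum_l\Omega_l\ge-Cn^3$. Hence $H_n(\emptyset)$ is also bounded by the right side of (12), with a larger $C$. The relative entropy of $P(\cdot\mid\mathcal E_n)$ with respect to $Q$, on the observations $(O_{ij})$, equals $H_n(\emptyset)/P(\mathcal E_n)-\ln P(\mathcal E_n)$. Since $P(\mathcal E_n^c)\le n\varepsilon$, Pinsker's inequality gives (4). □

For the unweighted network we need one more estimate.

**Lemma 3.** *Let $\phi:\mathbb S^{d-1}\to[0,1]$ have mean at most $a$. Let $t(\cdot)$ be a measurable function on $\mathbb S^{d-1}$ with $q\{t(\cdot)\}\le b$, where $a,b\le1$. For uniform $u$, the variable*
$$\mathrm E\big[\phi(U)\mathbf 1\{\sqrt d\langle U,u\rangle>t(U)\}\mid u\big]$$
*has variance at most $C\Lambda^3a^2b^2/d+C\varepsilon$.*

**Proof.** The variance equals $\mathrm E[\phi(U)\phi(U')\Gamma_r\{t(U),t(U')\}]$. We have $r^2\le\Lambda/d$ except with probability $O(\varepsilon)$. By (6), the variance is therefore
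$$\big\|\mathrm E[\phi(U)m\{t(U)\}U]\big\|^2+O(\Lambda^3a^2b^2/d+\varepsilon).$$
For a unit vector $v$, we have $\mathrm E\{\phi(U)|\langle U,v\rangle|\}\le a\sqrt{\Lambda/d}+C\varepsilon$. Also $m\{t(U)\}\le\sqrt\Lambda\,b+C\varepsilon$. These two bounds control the norm. □

**Proof of Theorem 1.** Write $a_n\lesssim b_n$ if $a_n\le n^{o(1)}b_n$, and $a_n\approx b_n$ if also $b_n\lesssim a_n$. For random quantities, these relations are meant with probability tending to one. Assumption C2 gives $\Lambda\approx1$, and $d\ge\Lambda^8$ for large $n$.

Step 1 (*Conditioning on the depths*). Since $\tau=o(d^{1/6})$, Cramér's moderate deviation theorem [14, Chapter VIII] gives $P(\pm z_i>a)=n^{-a^2+o(1)}$ for fixed $a>0$. Also $P(z_i\le0)\to1/2$. Apply the inequalities of Markov and Chebyshev on a slowly refined grid of values of $a$. We obtain a sequence $\delta_n\to0$ such that, with probability tending to one:

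- $\max_i|z_i|\le2$ and $\max_i|V_i|\le\Delta+2\tau$;
- the set $\mathcal J=\{j:z_j\le0\}$ has at least $n/3$ elements;
- $\#\{i:z_i\ge a\}\lesssim n^{1-a^2}$, uniformly for $0\le a\le2$;
- $\#\{i:|z_i-a|\le\delta_n\}\approx n^{1-a^2}$, uniformly for $0\le a\le0.9$.

The law of $\mathcal D$ is the same under $P$ and $Q$. It therefore suffices to prove the theorem conditionally on $\mathcal D$, uniformly over configurations with these properties. From now on $\mathcal D$ is fixed.

Node $j$ follows the $k$ nodes with the largest *scores*
$$\psi_{ji}=\frac{d+R_j^2-S_{ij}}{\tau\sqrt{2d}}=z_i+\{\sqrt2+o(1)\}\frac{x_{ij}}\tau+o(1).$$
The $o(1)$ terms are deterministic and uniform, by (1) and Assumption C1. Hence the event $\psi_{ji}>h$ has the form $x_{ij}>t$. From the formula for $f$, uniformly for $0\le h\le2$,
$$P(\psi_{ji}>h)\approx n^{-(h-z_i)_+^2/2},\qquad \sum_iP(\psi_{ji}>h)\lesssim n^{1-h^2/3}.$$
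The second relation uses $\min_z\{z^2+(h-z)_+^2/2\}=h^2/3$.

Put $g=\sqrt{3\gamma}$ and $\pi_i=n^{-(g-z_i)_+^2/2}$. Since also $\min_z\{z^2+(g-z)_+^2\}=g^2/2$,
$$\sum_i\pi_i\lesssim n^{1-\gamma},\qquad \sum_i\pi_i^2\lesssim n^{1-3\gamma/2}. \tag{13}$$
Let $\mathcal A=\{i:|z_i-g/2|\le\delta_n\}$ and $\mathcal B=\{i:|z_i-g/3|\le\delta_n\}$. Their sizes and the values of $\pi_i$ on them are those in Table 1, up to factors $n^{o(1)}$.

Let $g_\pm=g\pm\zeta_n$, where $\zeta_n\to0$ sufficiently slowly. Then $P(\psi_{ji}>g_\pm)\approx\pi_i$. In every row, the expected number of scores above $g_-$ from nodes in $\mathcal B$ is at least $2k+\ln^2n$. The expected number of all scores above $g_+$ is at most $\min(k/10,n^{1-\gamma}/2)$. The scores in one row are independent under both models. By Chernoff's bounds, the following hold with probability tending to one under both models:

(R1) Every row has at least $k$ scores above $g_-$ from nodes outside $\mathcal J$.

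(R2) If $\gamma<1$, every row has fewer than $k$ scores above $g_+$.

Step 2 (*Part (i)*). Number the nodes so that $z_1\ge\dots\ge z_n$. Choose $t_{ij}$ so that $x_{ij}>t_{ij}$ exactly when $\max(\psi_{ij},\psi_{ji})>g_-$. On (R1), $W_n$ is the same function of $(O_{ij})$ under both models. It thus suffices to show that the bound (4) tends to zero.

There are numbers $\nu_i\approx\pi_i$ with $q_{ij}\le\nu_i$ for $i<j$. Put
$$K=1+\sum_i\nu_i,\qquad N=\sum_i\nu_i^2,\qquad \theta=\frac{4C_1\Lambda^2n}{d},\qquad w_{ij}=\nu_i(1+\theta\nu_j).$$
We have $\alpha>\alpha_*\ge\max(1/2,\,2-3\gamma/2)$. By (13), $\theta^2\le n$ and $\theta N\le1$ for large $n$. Therefore
$$\sum_l(1+\theta\nu_l)^2\le2n+2\theta^2N\le4n,\qquad \sum_l(1+\theta\nu_l)^4\le8n+8\theta^4N^2\le16n.$$
The first inequality verifies (3). It also gives
$$\sum_{i<j<l}w_{ij}w_{il}w_{jl}\le4nN(K+\theta N)\le8nNK.$$
The second gives $\sum_lK_l^4\le16nK^4$. By (13), the right side of (4) is
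$$\lesssim n^{3-5\gamma/2-\alpha}+n^{5-4\gamma-2\alpha}.$$
Both exponents are negative, because $5-4\gamma\le2\alpha_*$ for $\gamma\le1$. This proves (i).

Step 3 (*Part (ii) for $\gamma<1$*). On (R2), all indicators $c_{ji}=\mathbf 1\{\psi_{ji}>g_+\}$ can be read from $(\mathcal D,W_n)$. Put $\bar c_{ji}=c_{ji}-\mathrm Ec_{ji}$. We use a signed triangle count, as in [4], restricted to the three layers:
$$T=\sum_{j\in\mathcal J}\sum_{l\in\mathcal B}\sum_{i\in\mathcal A}\bar c_{jl}\bar c_{ji}\bar c_{li}.$$
By Table 1, the products $\mathrm Ec_{jl}\,\mathrm Ec_{ji}\,\mathrm Ec_{li}$ have sum $\approx n^{\alpha_*}$. Under $Q$, the summands of $T$ are centered and orthogonal. Hence $\mathrm E_QT=0$ and $\mathrm{Var}_QT\lesssim n^{\alpha_*}$.

Under $P$, let $t_1,t_2,t_3$ be the thresholds for $c_{jl},c_{ji},c_{li}$. They exceed one for large $n$. Integrating over $U_i$ and using (6) with $r=x_{jl}/\sqrt d$, we find that the mean of a summand is
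$$\mathrm E\{\bar c_{jl}\Gamma_r(t_2,t_3)\}=\frac{m(t_1)m(t_2)m(t_3)}{\sqrt d}+O\Big\{\frac{\Lambda^3q(t_1)q(t_2)q(t_3)}d+\varepsilon\Big\}.$$
All these means are positive, and $\mathrm E_PT\approx n^{\alpha_*}/\sqrt d$.

We now bound the variance. Triangles with at most one common node are independent, by rotation invariance. By (6) and $\bar c^2\le c+\mathrm Ec$, the second moments of the summands add up to $\lesssim n^{\alpha_*}$.

Suppose that two triangles share exactly one side. Integrate over their two remaining nodes. By (6), the expected product of the two summands is $\lesssim q_1q_2^2q_3^2/d$. Here $q_1$ is the link probability of the common side, and $q_2,q_3$ are those of the other sides. If the common side joins layers of sizes $n_1$ and $n_2$, such pairs contribute $\lesssim n^{2\alpha_*}/(d\,n_1n_2q_1)$ in total. The three values of $n_1n_2q_1$ have exponents $2-\gamma$, $2-9\gamma/8$ and $2-35\gamma/24$, all larger than $1/2$. Thus
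$$\mathrm{Var}_PT\lesssim n^{\alpha_*}+n^{2\alpha_*-1/2}/d.$$
For $\alpha<\alpha_*$, both variances are $o\{(\mathrm E_PT)^2\}$. Chebyshev's inequality proves (ii) for $\gamma<1$. For $\gamma=1$, (ii) follows from (iii).

Step 4 (*Part (iii): the statistic*). Let $\gamma=1$, so that $k\approx1$. Then $|\mathcal A|\approx n^{1/4}$, $\pi_i\approx n^{-3/8}$ on $\mathcal A$, and $\pi_j\le n^{-3/2}$ on $\mathcal J$. All vectors below are indexed by the pairs $e=\{i,i'\}\subset\mathcal A$.

For $j\in\mathcal J$, let $\psi_j^e$ be the $(k-1)$th largest score in row $j$ among the nodes outside $\mathcal J\cup e$. Define
$$Z_{je}=a_{ji}a_{ji'},\qquad Z'_{je}=\mathbf 1\{\min(\psi_{ji},\psi_{ji'})>\max(g_-,\psi_j^e)\},\qquad y_j=\mathrm E_QZ'_j,$$
$$T=\sum_{j\ne j'\in\mathcal J}\langle Z_j-y_j,\,Z_{j'}-y_{j'}\rangle.$$
The statistic $T$ is a function of $(\mathcal D,A_n)$. Let $T'$ be the same sum with $Z'$ in place of $Z$.

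Under $Q$, the vectors $Z'_j$ are independent. Under $P$, they are independent given $\mathcal U=(U_l)_{l\notin\mathcal J}$. In the rest of this step, means and variances involving only the $Z_j'$ are taken conditionally on $\mathcal U$ under $P$. We may assume that $|x_e|\le\sqrt\Lambda$ for all $e$. By (6), each $Z'_{je}$ then has mean $\lesssim n^{-3/4}$ under both models. Chernoff's bound gives
$$\max_e\sum_j(Z'_{je}+y_{je})\lesssim n^{1/4}.$$

On (R1), we have $Z_j\le Z'_j$, with equality unless a node of $\mathcal J$ has a score above $g_-$ in row $j$. Independence within a row and Markov's inequality give
$$\sum_j\|Z_j-Z'_j\|_1\lesssim n\cdot n^{1/2}n^{-3/4}\cdot n\,n^{-3/2}=n^{1/4}.$$
Since $T-T'=\sum_{j\ne j'}\langle Z_j-Z'_j,\,Z_{j'}+Z'_{j'}-2y_{j'}\rangle$, we conclude that $|T-T'|\lesssim n^{1/2}$ under both models.

Let $b_j$ be the mean of $Z'_j-y_j$, and put $b=\sum_jb_j$. Then $\|b_j\|^2\lesssim1/n$. The vector $Z'_j$ has at most $k^2$ nonzero entries. Its covariance matrix therefore has operator norm $\lesssim n^{-3/4}$ and trace $\lesssim n^{-1/4}$. Splitting $T'$ into its constant, linear and quadratic parts in the centered vectors gives
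$$\big|\mathrm ET'-\|b\|^2\big|\lesssim1,\qquad \mathrm{Var}\,T'\lesssim n^{1/4}\|b\|^2+n. \tag{14}$$
Under $Q$ we have $b=0$, so $|T|\lesssim n^{1/2}$. Step 5 shows that under $P$,
$$\|b\|^2\gtrsim n/d. \tag{15}$$
Since $\alpha<1/2$, (14) and (15) imply $T\gtrsim n^{1-\alpha}$ under $P$. The event $T>n^{3/4-\alpha/2}$ then separates the two models.

Step 5 (*Proof of (15)*). We work under $P$, with $\mathcal U$ random again. Let $\tilde b=b-\mathrm Eb$, $\mathbf x=(x_e)_{e\subset\mathcal A}$ and $\Xi=\langle\mathbf x,\tilde b\rangle$. We bound the mean of $\Xi$ from below and its variance from above.

Given all vectors except $U_i$ and $U_{i'}$, the event $Z'_{je}=1$ has the form $\{x_{ji}>t,\ x_{ji'}>t'\}$. Since $\mathrm E(x_e\mid U_j,x_{ji},x_{ji'})=x_{ji}x_{ji'}/\sqrt d$, we obtain the identity
$$\mathrm E(x_eZ'_{je})=\mathrm E\{m(t)m(t')\}/\sqrt d.$$
With probability at least $1/2$, no score in row $j$ exceeds $g_+$. In that case $m(t)m(t')\gtrsim n^{-3/4}$. As $\mathrm Ex_e=0$, summing over $j$ and $e$ gives
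$$\mathrm E\Xi\gtrsim n^{3/4}/\sqrt d. \tag{16}$$

Next, fix $l\notin\mathcal J$ and all vectors of $\mathcal U$ other than $U_l$. The indicator $Z'_{je}$ is increasing in $x_{jl}$ if $l\in e$, and decreasing otherwise. It can switch only at a value where $\psi_{jl}\ge g_-$, and only if all nodes of $e\setminus\{l\}$ have scores above $g_-$. Thus, almost surely,
$$Z'_{je}=\phi_0(U_j)\pm\phi(U_j)\mathbf 1\{x_{jl}>t(U_j)\},$$
where $\phi$ is an indicator and $q\{t(\cdot)\}\lesssim\pi_l$. If $l\in e$, then $\mathrm E\phi\lesssim n^{-3/8}$. If $l\notin e$, then $\mathrm E\phi\lesssim n^{-3/4}$, except on the event $|x_e|>\sqrt\Lambda$, which has probability $O(\varepsilon)$.

Let the superscript $(l)$ indicate that $U_l$ has been replaced by an independent copy. Lemma 3 and Minkowski's inequality over $j$ give
$$\|b_e-b_e^{(l)}\|_{L^2}\lesssim n^{1/4}d^{-1/2}(\mathbf 1_{l\in e}+\pi_l).$$
By the Efron–Stein inequality and (13), $\mathrm E\tilde b_e^2\lesssim n^{1/2}/d$. Hence $\mathrm E\|\tilde b\|^2\lesssim n/d$. Moreover,
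$$\Xi-\Xi^{(l)}=\sum_ex_e(b_e-b_e^{(l)})+\sum_{e\ni l}(x_e-x_e^{(l)})\tilde b_e^{(l)}.$$
The events on which some $|x_e|$ or $|x_e^{(l)}|$ exceeds $\sqrt\Lambda$ contribute negligibly, because $|x_e|\le\sqrt d$ and $|b_e|\le n$. A second application of the Efron–Stein inequality therefore gives
$$\mathrm{Var}\,\Xi\lesssim\frac{n^{1/2}}d\sum_{l\notin\mathcal J}\big(|\mathcal A|\mathbf 1_{l\in\mathcal A}+|\mathcal A|^2\pi_l\big)^2\lesssim\frac{n^{5/4}}d.$$
Together with (16), this shows that $\Xi\gtrsim n^{3/4}/\sqrt d$.

Finally, the $x_e$ are centered and pairwise independent, with variance one. Hence $\|\mathbf x\|\lesssim n^{1/4}$ and $|\langle\mathbf x,\mathrm Eb\rangle|\lesssim\|\mathrm Eb\|\le\|b\|+\|\tilde b\|$. It follows that
$$n^{3/4}/\sqrt d\lesssim\Xi=\langle\mathbf x,b\rangle-\langle\mathbf x,\mathrm Eb\rangle\lesssim n^{1/4}\|b\|+n^{1/2}/\sqrt d.$$
This proves (15) and completes the proof of Theorem 1. □

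**Proof of Corollary 1.** Part (a) holds because the expectations of a $[0,1]$-valued function under two laws differ by at most their total variation distance. For part (b), apply Theorem 1(i) with $n+1$ nodes and $k+1$ neighbors. That weighted network determines both the $k$-nearest-neighbor network of the first $n$ nodes and the $k$ outgoing links of node $n+1$, with their lengths. Under $Q$, these two objects are functions of disjoint sets of distances, which are independent given the labels and depths. □

## References

[1] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, Oxford, 2013.

[2] M. Brennan, G. Bresler, B. Huang, De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions, 2021, arXiv:2103.14011.

[3] M. Brennan, G. Bresler, D. Nagaraj, Phase transitions for detecting latent geometry in random graphs, Probab. Theory Related Fields 178 (2020) 1215–1289.

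[4] S. Bubeck, J. Ding, R. Eldan, M.Z. Rácz, Testing for high-dimensional geometry in random graphs, Random Structures Algorithms 49 (2016) 503–532.

[5] H. Du, C. Mao, N. Sun, Y. Wu, J. Xu, Resolution of the detection threshold conjecture for random geometric graphs in the $d>n$ regime, 2026, arXiv:2607.02013.

[6] H. Du, C. Mao, N. Sun, Y. Wu, J. Xu, Sharp detection thresholds for random geometric graphs with polynomial average degrees, 2026, arXiv:2610.08517.

[7] Z. Hunter, A. Milojević, B. Sudakov, Distinguishability threshold for random geometric graphs, 2026, arXiv:2607.22480.

[8] T. Jiang, D. Li, Approximation of rectangular beta-Laguerre ensembles and large deviations, J. Theoret. Probab. 28 (2015) 804–847.

[9] R.Y. Liu, J.M. Parelius, K. Singh, Multivariate analysis by data depth: descriptive statistics, graphics and inference, Ann. Statist. 27 (1999) 783–858.

[10] S. Liu, S. Mohanty, T. Schramm, E. Yang, Testing thresholds for high-dimensional sparse random geometric graphs, in: Proceedings of the 54th ACM Symposium on Theory of Computing, 2022.

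[11] C. Mao, Y. Wu, J. Xu, Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture, 2026, arXiv:2602.14998.

[12] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19 (2008) 385–403.

[13] C.M. Newman, Y. Rinott, A. Tversky, Nearest neighbors and Voronoi regions in certain point processes, Adv. Appl. Probab. 15 (1983) 726–751.

[14] V.V. Petrov, Sums of Independent Random Variables, Springer, Berlin, 1975.

[15] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012.

[16] M. Radovanović, A. Nanopoulos, M. Ivanović, Hubs in space: popular nearest neighbors in high-dimensional data, J. Mach. Learn. Res. 11 (2010) 2487–2531.

[17] D.J. Rose, Triangulated graphs and the elimination process, J. Math. Anal. Appl. 32 (1970) 597–609.

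[18] Y. Terada, U. von Luxburg, Local ordinal embedding, in: Proceedings of the 31st International Conference on Machine Learning, 2014.

[19] X. Zhang, R. Pan, G. Guan, X. Zhu, H. Wang, Logistic regression with network structure, Statist. Sinica 30 (2020) 673–693.

[20] X. Zhang, Y. Tian, G. Guan, Y.R. Gel, Depth-based classification for relational data with multiple attributes, J. Multivariate Anal. 184 (2021) 104732.

[21] Y. Zuo, R. Serfling, General notions of statistical depth function, Ann. Statist. 28 (2000) 461–482.
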